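# The Price of Anytime Safety in Submodular Bandits with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly chooses a subset of $n$ items and receives bandit feedback from an adversarial monotone submodular reward. Every chosen subset must respect $m$ budgets, where $m$ is fixed. Even for one budget with known costs, the offline factor $1-1/e$ had been reached only with the budget enforced in expectation. We reach it with feasible plays and regret $\mathrm{poly}(n)\sqrt T$, and we reach $1-1/e-\epsilon$ for several budgets.

We then determine the optimal factor when the costs are unknown, are measured with noise, and must never be exceeded. No feasibility gap is assumed. If the agent knows only that single items fit, the optimal factor is $1/(m+1)$. If any $r-1$ items are known to fit with room to spare, it is $\min\{1-1/e,\kappa(m,r)\}$. Here $1/\kappa(m,r)=\Theta(m^{1/r})$ is the largest fractional chromatic number of an $r$-uniform hypergraph with at most $m$ edges. Thus the loss from safety and the loss from submodularity do not multiply. Our polynomial-time algorithm, SplitExp, develops an idea of Hou, Tan and Zhong: a set whose safety cannot be certified can be split into subsets whose safety can.

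## 1 Introduction

Mateo flies a survey drone over a wetland every morning. He owns $n$ instruments and must decide which ones to switch on. Their readings overlap, so each extra instrument helps less than it would alone. Their usefulness also changes with the weather in ways that he cannot model. After each flight he receives one score for the whole survey.

Each instrument uses power and bandwidth, which Mateo can measure only with noisy meters. He must stay within both budgets on every flight, since a light load yesterday does not excuse an overload today. If his two best instruments together need exactly the available power, no amount of metering will show that they fit. What fraction of the value of the best feasible selection can he guarantee?

We answer this question for adversarial monotone submodular rewards. To do so, we first settle the case in which the costs are known.

**Literature review.** For offline monotone submodular maximization, Sviridenko (2004) obtained the factor $1-1/e$ under one knapsack constraint. Kulik et al. (2013) obtained $1-1/e-\epsilon$ under any fixed number of them. Polynomially many value queries cannot give a better constant (Nemhauser and Wolsey, 1978; Vondrák, 2013).

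In *adversarial submodular bandits*, Streeter and Golovin (2008) reached $1-1/e$ under a budget that holds only in expectation, a limitation noted by Pasteris et al. (2019). When every play must be feasible, this factor is known for cardinality constraints with regret of order $\sqrt T$ (Nikolaou and Terzi, 2026). It is also known for matroids with regret of order $T^{2/3}$ (Wan and Zhang, 2026). For a knapsack, the best factor we know of is $1/e$, due to Quinn and Aggarwal (2026), whose result also covers non-monotone rewards. With *stochastic* rewards, one can simulate an offline algorithm and then commit to its output (Nie et al., 2023). All these works assume known costs.

In *safe bandits*, the constraint is unknown and applies in every round. On convex action sets, the agent can approach the boundary gradually from a safe point (Amani et al., 2019; Pacchiano et al., 2021). Sridharan and Yoo (2025) treat general constraint classes by mapping optimistic actions to pessimistic ones. On discrete action sets, safety and sublinear regret can be incompatible (Castiglioni et al., 2022).

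The closest safe model is that of Hou et al. (2023), who study stochastic linear semi-bandits with one unknown additive constraint. Their Greedy-Split routine packs the items of an optimistic set into subsets that are certified to be safe. A gap between the budget and the cost of each set lets the splitting stop eventually. They observe that sublinear regret is impossible without such a gap.

**Main Contributions.** First, for one knapsack with known costs, we obtain $(1-1/e)$-regret $O(n^{5.5}\sqrt{T\ln n})$ with every play feasible. For fixed $m\ge2$ we obtain the factor $1-1/e-\epsilon$. The sampler applies a variant of Greedy-Split to a random stream of items and keeps the first piece.

Second, we give a safe algorithm for unknown costs. Without a gap, splitting may never stop, so the quality of the split becomes an approximation factor. We find the best split, which uses overlapping pieces given by a fractional coloring.

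Third, we prove that these factors are optimal. The lower bounds due to safety also apply to agents that may violate the budgets in $o(T)$ rounds.

| What is known about the costs | Optimal factor, $m=1$ | Optimal factor, fixed $m$ |
|---|---|---|
| Everything | $1-1/e$ | $1-1/e$ |
| Each item fits | $1/2$ | $1/(m+1)$ |
| Each item fits with a margin | $1/2$ | $1/\lfloor(1+\sqrt{1+8m})/2\rfloor$ |
| Any $r-1$ items fit with a margin, $r\ge3$ | $1-1/e$ | $\min\{1-1/e,\kappa(m,r)\}$ |

Each entry is attained with regret $\mathrm{poly}(n)\sqrt T$, except that for $m\ge2$ the value $1-1/e$ is approached within any fixed $\epsilon$.

## 2 Problem Setup

The ground set is $E=[n]$ with $n\ge2$. For a set function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$. An oblivious adversary fixes monotone submodular functions $f_1,\dots,f_T:2^E\to[0,1]$ with $f_t(\emptyset)=0$.

Item $i$ has cost $c_j(i)\in[0,1]$ in resource $j\in[m]$, and $c_j(S)=\sum_{i\in S}c_j(i)$. A set $S$ is *feasible* if $c_j(S)\le1$ for all $j$.

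In round $t$ the agent plays a set $S_t$. It observes a value $W_t\in[0,1]$ whose mean is $f_t(S_t)$, given the past and the agent's current random choices. It also observes each $c_j(S_t)$ with conditionally centered, $1$-sub-Gaussian noise. The *$\alpha$-regret* is

$$\mathrm{Reg}_\alpha(T)=\alpha\max_{S\text{ feasible}}\sum_{t=1}^Tf_t(S)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$

Some knowledge of the costs is needed to make even the first play. Let $\mathcal C(r,\gamma)$ be the class of costs under which every set of at most $r-1$ items costs at most $1-\gamma$ in each resource. We consider two regimes:

- $r\ge2$ and $0<\gamma<1/r$.
- $r=2$ and $\gamma=0$, where the agent knows only that single items fit.

The margin $\gamma$ concerns small sets only, so the best set may use every budget exactly. The parameters $m,r,\gamma$ are fixed and known.

**Definition 2.1.** A policy is *$\delta$-safe* if, on every instance with costs in $\mathcal C(r,\gamma)$, all $T$ of its plays are feasible with probability at least $1-\delta$. A factor $\alpha$ is *attainable* if there are constants $C,a>0$ such that, for all $n$ and $T$, some $(1/T)$-safe policy has $\mathrm{Reg}_\alpha(T)\le Cn^CT^{1-a}$ on every such instance.

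This definition places no limit on computation. A set of vertices in a hypergraph is *independent* if it contains no edge.

**Definition 2.2.** Let $\kappa(m,r)$ be the largest $\kappa$ such that every $r$-uniform hypergraph with at most $m$ edges has a random independent set containing each vertex with probability at least $\kappa$. Set

$$\alpha_{\rm safe}=\begin{cases}\kappa(m,r),&\gamma>0,\\ 1/(m+1),&\gamma=0.\end{cases}$$

Isolated vertices can be added to any independent set. Hence only finitely many hypergraphs matter, and each has at most $mr$ vertices.

## 3 Our Algorithm: SplitExp

SplitExp has an *initialization stage* for the costs and a *learning stage* for the rewards. It takes an integer $\ell\ge0$ and an accuracy $\epsilon\in(0,1/10]$.

- For $m=1$, set $\beta=1-1/e$ and $h=4$.
- For $m\ge2$, set $\beta=1-1/e-\epsilon$, $b=\lceil33\epsilon^{-2}\ln(2m/\epsilon)\rceil$ and $h=2mb$.

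In both cases $\beta>1/2$.

**Statistics.** Let $\gamma_0=\gamma$ if $\gamma>0$, and $\gamma_0=1/(2n)$ otherwise. Put

$$w=\frac{\gamma_0}{2n^2},\qquad n_0=\Big\lceil\frac2{w^2}\ln\frac{2mnT}{\delta}\Big\rceil.$$

The initialization plays each singleton $n_0$ times. Let $\bar c_j(i)$ be the empirical mean cost plus $w$, clipped to $[0,1]$. If the costs are known, we skip this stage and take $\bar c=c$. A set $S$ is *certified* if $\bar c_j(S)\le1$ for all $j$.

**Templates.** We use a dummy item $0$, which has no cost and leaves any set unchanged when added to it. Let $A=2n^2$. A *template* consists of:

- a certified *seed* $G$ and a *pool* $V\subseteq E\setminus G$, with $V_0=V\cup\{0\}$;
- weights $a\in[1/A,1]^{V_0}$ and a cap $\Lambda\in(1,e]$;
- a nonempty polytope $\mathcal Y$ contained in the simplex $\{y\in\mathbb R_+^{V_0}:\langle a,y\rangle=1\}$.

Every $y\in\mathcal Y$ satisfies $1\le\|y\|_1\le A$. A *constant template* has $V=\emptyset$, $a_0=1$ and $\Lambda=e$. It always plays its seed.

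Our family $\mathcal T$ contains the constant template with seed

$$Z=\{i:\bar c_j(i)\le1/n\text{ for all }j\}.$$

For each certified $G$ with $|G|\le\ell+h$, it contains the constant template with seed $G$. It also contains the following templates, where $B_j=1-\bar c_j(G)$.

*One resource* (we omit $j$). For each $\theta\in\{\bar c(i):i\in E\}$ with $3\theta\le B$, let $V=\{i\notin G:\bar c(i)\le\theta\}$. If $n\theta\le B$, include the constant template with seed $G\cup V$. Otherwise include the template with seed $G$, pool $V$, cap $\Lambda=e$, weights

$$a_i=\frac{\max\{\bar c(i),\theta/(2n)\}}{B'},\qquad B'=B-\tfrac32\theta,$$

and the whole simplex as $\mathcal Y$. These weights lie in $[1/A,1]$ because $\frac32\theta\le B'<n\theta$.

*Several resources.* Include the template with seed $G$, weights $a_i=1/n$, cap $\Lambda=e^{1-\epsilon}$, and

$$V=\{i\notin G:\bar c_j(i)\le B_j/b\ \ \forall j\},\qquad \mathcal Y=\Big\{y\ge0:\|y\|_1=n,\ \sum_i\bar c_j(i)y_i\le B_j\ \ \forall j\Big\}.$$

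An *expert* is a pair $(\tau,v)$, where $\tau\in\mathcal T$ and $v$ is a vertex of the polytope of $\tau$. The number $N$ of templates and the number $M$ of experts satisfy

$$N\le\bar N:=2(n+1)^{\ell+h+1},\qquad M\le\bar M:=\bar N(n+m+1)^{m+1}.$$

**Dynamics.** One exponential-weights distribution over the experts selects both a template and a point of its polytope. Stream-Split then fills the seed with random items. Occasionally the agent plays a *probe* to estimate a marginal value.

> **Algorithm 1: SplitExp**
>
> Compute $\bar c$ and $\mathcal T$, and let $T'$ be the number of remaining rounds. Set $\rho=1/(5n)$, $D=4200n^6$, $\eta=\sqrt{\ln M/(2DNT')}$ and $\mu=\min\{\eta DN,1/2\}$. In each remaining round $t$:
>
> 1. Let $q_t(\tau,v)\propto\exp(\eta\sum_{t'<t}\hat u_{t'}(\tau,v))$, summing over earlier learning rounds. Let $p_t$ be its marginal on templates, and let $y_t(\tau)$ be the mean of $v$ given $\tau$.
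> 2. Draw $\tau_t$ from $\tilde p_t=(1-\mu)p_t+\mu/N$. Run Stream-Split on $\tau_t$ and $y=y_t(\tau_t)$.
> 3. With probability $1-\rho$, and always if $\sigma=0$ or $V=\emptyset$, play $R_\sigma$ and set $\hat g=0$.
> 4. Otherwise draw $s\in\{0,\dots,\sigma-1\}$, $i\in V$ and $\xi\in\{-1,1\}$ uniformly and independently. Play $R_s\cup\{i\}$ if $\xi=1$, and $R_s$ if $\xi=-1$. Set
> $$\hat g=\frac{1-\rho}{\rho}\cdot\frac{2|V|\sigma\phi_s}{\Lambda\|y\|_1}\,\xi W_t\,\mathbf 1_{\{i\}}.$$
> 5. Set $\displaystyle\hat u_t(\tau,v)=\frac{\mathbb 1\{\tau=\tau_t\}}{\tilde p_t(\tau)}\big(W_t+\langle\hat g,v-y\rangle\big)$.

> **Algorithm 2: Stream-Split**
>
> 1. Set $s=0$, $R_0=G$ and $\phi_0=1$.
> 2. While $\phi_s<\Lambda$ and $R_s\cup\{i\}$ is certified for every $i\in V$:
>    - draw $i_{s+1}\in V_0$ independently from $y/\|y\|_1$;
>    - set $R_{s+1}=R_s\cup\{i_{s+1}\}$ and $\phi_{s+1}=\min\{\Lambda,\phi_s(1+a_{i_{s+1}})\}$;
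>    - increase $s$ by one.
> 3. Return $\sigma=s$ and $(R_k,\phi_k)_{k\le\sigma}$.

The loop continues only while every pool item still fits. Hence all plays in the learning stage, including probes, are certified. Each round takes $n^{O(\ell+h+m)}$ arithmetic operations.

**Illustration.** Let $m=1$, and let $S$ use the whole budget. Partitioning $S$ into two certified pieces and approximating the better one guarantees only $(1-1/e)/2$. We instead use the overlapping pieces $S\setminus\{u\}$ and $S\setminus\{v\}$, where $u$ and $v$ are the two most expensive items. If the value of $S$ lies in $u$ and $v$, a seed captures half of it with no further loss. If it lies in the other items, both pieces retain it and the stream recovers a $1-1/e$ fraction.

## 4 Bounds with Known Costs

Let $F$ be the sum of the $f_t$ over the learning stage, and define

$$\mathrm R_1(T)=3\sqrt{D\bar NT\ln\bar M}=O\big(n^{(\ell+h+7)/2}\sqrt{T\ln n}\big).$$

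Let $\Phi$ be the expected reward of the learning stage, conditional on the initialization, plus $\mathrm R_1(T)$.

**Theorem 4.1 (Upper bound for certified sets).** For every certified $S$ and every $I\subseteq S$ with $|I|\le\ell$,

$$\Phi\ge(1-\beta)F(I)+\beta F(S).$$

Thus any $\ell$ items of the comparator count at their full value. Section 5 relies on this. For known costs, we take $\ell=0$ and $I=\emptyset$.

**Corollary 4.2 (Known costs).** With known costs, SplitExp plays only feasible sets. For $m=1$,

$$\mathrm{Reg}_{1-1/e}(T)=O\big(n^{5.5}\sqrt{T\ln n}\big).$$

For $m\ge2$, $\mathrm{Reg}_{1-1/e-\epsilon}(T)\le n^{O(m\epsilon^{-2}\ln(m/\epsilon))}\sqrt T$.

## 5 Bounds with Unknown Costs

### 5.1 Upper Bound

**Theorem 5.1 (Upper bound).** Let $r'=\min\{r,\lceil5\ln m\rceil+4\}$, $\ell=mr'$ and $\alpha=\min\{\beta,\alpha_{\rm safe}\}$. Then SplitExp is $\delta$-safe and

$$\mathrm{Reg}_\alpha(T)\le \mathrm R_1(T)+\mathrm R_2(T)+1,\qquad \mathrm R_2(T)=nn_0=O\Big(\frac{n^5}{\gamma_0^2}\ln\frac{mnT}\delta\Big).$$

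The three terms account for learning the rewards, measuring the costs, and failure of the cost estimates. None depends on how close the best set is to a budget.

### 5.2 Lower Bound

For a given policy and horizon, let $\mathrm{Vio}$ be the supremum of the expected number of infeasible plays over instances with costs in $\mathcal C(r,\gamma)$. A $\delta$-safe policy has $\mathrm{Vio}\le\delta T$.

**Theorem 5.2 (Lower bound).** Let $n\ge mr+2$, and fix any policy. Each of the following holds on some instance with linear rewards and standard Gaussian cost noise.

(a) For every $\alpha$, $\mathrm{Reg}_\alpha(T)\ge(\alpha-\alpha_{\rm safe})T-\mathrm{Vio}$.

(b) If $r=2$ and $\chi=1/\alpha_{\rm safe}$, then $\mathrm{Reg}_{\alpha_{\rm safe}}(T)\ge\dfrac{\sqrt{T/2}}{\chi(\chi+1)}-\mathrm{Vio}$.

**Theorem 5.3 (Impossibility result).** No factor above $1-1/e$ is attainable, even with known costs.

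**Corollary 5.4 (Tightness).** The supremum of the attainable factors is

$$\min\{1-1/e,\ \alpha_{\rm safe}\}.$$

SplitExp attains it in polynomial time if $m=1$ or $\alpha_{\rm safe}<1-1/e$. For $r=2$, the dependence $\sqrt T$ on the horizon is optimal at this factor.

The next proposition evaluates the factor.

**Proposition 5.5.** Let $\chi_m=\lfloor(1+\sqrt{1+8m})/2\rfloor$. Then:

1. $\kappa(1,r)=1-1/r$.
2. $\kappa(m,2)=1/\chi_m\ge1/(m+1)$.
3. $\frac14m^{-1/r}\le\kappa(m,r)\le e\,m^{-1/r}$.
4. $\kappa(m,r)>0.69$ if $r\ge5\ln m+4$.

Safety therefore leaves the optimal factor unchanged when $r\ge5\ln m+4$, and strictly lowers it when $r\le\frac23\ln m$. For $r=2$, any fixed positive margin improves the factor from $1/(m+1)$ to about $1/\sqrt{2m}$.

## 6 Proof Sketch of the Upper Bounds (Theorems 4.1 and 5.1)

The argument has five steps, all proved in App. B. The first bounds the shortfall of Stream-Split by a linear function that the probes can estimate. For a template, a point $y\in\mathcal Y$ and a monotone submodular $f$, define

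$$g_i=\frac1{\Lambda\|y\|_1}\,\mathbb E\sum_{s<\sigma}\phi_s\,f(i\mid R_s),\qquad i\in V_0.$$

In particular, $g_0=0$.

**Lemma 6.1.** For every $O\subseteq V$,

$$\mathbb E f(R_\sigma\mid G)+\langle g,\mathbf 1_O-y\rangle\ge\big(\mathbb P[\phi_\sigma=\Lambda]-1/\Lambda\big)f(O\mid G).$$

We say that a template *covers* $O\subseteq V$ if two conditions hold:

- Some $y^\star\in\mathcal Y$ agrees with $\mathbf 1_O$ on $V$.
- For every $y\in\mathcal Y$, $\mathbb P[\phi_\sigma=\Lambda]-1/\Lambda\ge\beta$.

Every constant template covers $\emptyset$. Exponential weights controls the linear term of Lemma 6.1 and the choice of template together.

**Lemma 6.2.** If a template in $\mathcal T$ with seed $G$ covers $O$, then

$$\Phi\ge F(G)+(1-\rho)\beta F(O\mid G).$$

A suitable template exists once a few expensive items are discarded.

**Lemma 6.3.** Let $S$ be certified, and let $G\subseteq S$ with $|G|\le\ell+h$. There is a set $O\subseteq S\setminus G$ with $|S\setminus(G\cup O)|\le h/2$ for which one of the following holds:

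- A constant template in $\mathcal T$ has a seed containing $G\cup O$.
- A template in $\mathcal T$ with seed $G$ covers $O$.

A greedily chosen seed is valuable enough to pay for both the discarded items and the probes. This gives Theorem 4.1.

For unknown costs, the best feasible set need not be certified. For each resource, however, it suffices to break up a single set of $r$ items.

**Lemma 6.4.** Suppose that $c_j(S)\le1$, that $|S|\ge r$, and that any $r-1$ items of $S$ cost at most $1-\gamma_0$ in resource $j$. Let $K_j$ consist of the $r$ most expensive items of $S$ in that resource. Then every $P\subseteq S$ with $K_j\not\subseteq P$ has $c_j(P)\le1-\gamma_0/n$.

The sets $K_j$ form a hypergraph whose edges touch few items. Only those items lose value to the split, and they fit into a seed. Only the remaining items lose value to the stream.

**Lemma 6.5.** Let $H$ be an $r$-uniform hypergraph on $S$ with at most $k$ edges, where $k\ge1$ and $kr\le\ell$. If every independent set of $H$ is certified, then

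$$\Phi\ge\min\{\beta,\kappa(k,r)\}F(S).$$

# Appendices

- App. A collects standard facts.
- App. B proves Lemmas 6.1–6.5 and Theorems 4.1 and 5.1.
- App. C proves Theorems 5.2 and 5.3.
- App. D proves Proposition 5.5 and Corollary 5.4.
- App. E discusses limitations and the origins of the techniques.

## A Auxiliary Results

We repeatedly use the inequality

$$\ln(1+x)\ge\frac{x}{1+x/2},\qquad x\ge0.\tag{1}$$

**Lemma A.1.** Let $f$ be monotone and submodular on $U$. If a random set $I\subseteq U$ contains each element with probability at least $\kappa$, then $\mathbb Ef(I)\ge\kappa f(U)+(1-\kappa)f(\emptyset)$.

*Proof.* Order $U$, and let $U_{<i}$ be the set of predecessors of $i$. Submodularity gives $f(I)-f(\emptyset)\ge\sum_{i\in I}f(i\mid U_{<i})$. These marginals are nonnegative, and their sum over $U$ is $f(U)-f(\emptyset)$. Take expectations. ∎

**Lemma A.2** (Auer et al., 2002). Let $q_t\propto\exp(\eta\sum_{t'<t}\hat u_{t'})$ on $M$ experts, with $\eta\|\hat u_t\|_\infty\le1$. For every distribution $q^\star$,

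$$\sum_t\langle q^\star-q_t,\hat u_t\rangle\le\frac{\ln M}\eta+\eta\sum_t\langle q_t,\hat u_t^2\rangle.$$

*Proof.* For $x\le1$ we have $e^x\le1+x+x^2$. So in round $t$ the logarithm of the total weight grows by at most $\eta\langle q_t,\hat u_t\rangle+\eta^2\langle q_t,\hat u_t^2\rangle$. It starts at $\ln M$ and ends at no less than $\eta\sum_t\langle q^\star,\hat u_t\rangle$. ∎

**Lemma A.3** (Nemhauser and Wolsey, 1978; Vondrák, 2013). Fix $\alpha>1-1/e$. No randomized algorithm with $\mathrm{poly}(n)$ value queries returns, for every normalized monotone submodular $f$ on $[n]$ and every $k$, a set of size at most $k$ with expected value at least $\alpha\max_{|S|\le k}f(S)$.

## B Proofs of the Upper Bounds

### B.1 The stream: proof of Lemma 6.1

Put $\Gamma=f(O\mid G)$ and

$$X_s=\phi_s\big(\Gamma-f(R_s\mid G)\big),\qquad \Sigma_s=\sum_{o\in O}f(o\mid R_s)\ge0.$$

Monotonicity and submodularity give $\Gamma-f(R_s\mid G)\le f(O\mid R_s)\le\Sigma_s$. On the event $\{s<\sigma\}$ we have $0\le\phi_{s+1}-\phi_s\le\phi_sa_{i_{s+1}}$. Therefore

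$$\begin{aligned}X_{s+1}-X_s&=(\phi_{s+1}-\phi_s)\big(\Gamma-f(R_s\mid G)\big)-\phi_{s+1}f(i_{s+1}\mid R_s)\\&\le\phi_s\big(a_{i_{s+1}}\Sigma_s-f(i_{s+1}\mid R_s)\big).\end{aligned}$$

Since $\langle a,y\rangle=1$, a fresh draw has mean weight $1/\|y\|_1$. Given the first $s$ draws, the last expression thus has mean

$$\frac{\phi_s}{\|y\|_1}\Big(\Sigma_s-\sum_iy_if(i\mid R_s)\Big).$$

The stopping time satisfies $\sigma\le A+1$, because $(1+1/A)^{A+1}>e$. Summing over $s<\sigma$ and using $X_0=\Gamma$ gives

$$\mathbb EX_\sigma\le\Gamma+\Lambda\langle g,\mathbf 1_O-y\rangle.$$

On the other hand, $0\le\phi_\sigma\le\Lambda$, and both $\Gamma$ and $f(R_\sigma\mid G)$ are nonnegative. Hence

$$\mathbb EX_\sigma\ge\Lambda\,\mathbb P[\phi_\sigma=\Lambda]\,\Gamma-\Lambda\,\mathbb Ef(R_\sigma\mid G).$$

Combine the two bounds and divide by $\Lambda$. ∎

### B.2 Learning the template: proof of Lemma 6.2

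The target $Q=F(G)+(1-\rho)\beta F(O\mid G)$ is at most $T'$. If $\eta DN>1/2$, then $T'<2DN\ln M$, so $\mathrm R_1(T)\ge T'$ and the claim holds. We may therefore assume that $\mu=\eta DN$.

**Step 1: moments of a probe.** Condition on the past and on $\tau_t$. Averaging over $(s,i,\xi)$ and then over the stream gives $\mathbb E\hat g=(1-\rho)g$, where $g$ is computed for $f_t$. This also holds when $\sigma=0$ or $V=\emptyset$, since the corresponding contributions to both sides vanish. Every play contains the seed, so

$$\mathbb EW_t\ge f_t(G)+(1-\rho)\,\mathbb Ef_t(R_\sigma\mid G).\tag{2}$$

By (1), the weights drawn before the last step sum to less than $3/2$. The total weight drawn is therefore at most $5/2$. By Wald's identity, the expected number of remaining draws from any state is at most $\frac52\|y\|_1$. Since $\sigma^2\le2\sum_{s<\sigma}(\sigma-s)$, we obtain

$$\mathbb E\sigma^2\le5\|y\|_1\,\mathbb E\sigma\le13\|y\|_1^2.$$

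Item $i$ is probed with probability at most $\rho/|V|$, so $\mathbb E\hat g_i^2\le52|V|/\rho\le260n^2$. The vector $\hat g$ has at most one nonzero coordinate. For every vertex $v$, we have $\|v-y\|_\infty\le A$ and $\|v-y\|_2^2\le2A^2$. It follows that

$$|W_t+\langle\hat g,v-y\rangle|\le1+10n^2(A+1)A\le D,$$

$$\mathbb E\big(W_t+\langle\hat g,v-y\rangle\big)^2\le2+4160n^6\le D.$$

**Step 2: exponential weights.** Let $\mathbb E_t$ condition on the past only. We have $\tilde p_t\ge\mu/N$, which gives $\eta\|\hat u_t\|_\infty\le1$. We also have $\tilde p_t\ge(1-\mu)p_t$. Since $y_t(\tau)$ is the conditional mean of $v$,

$$\langle q_t,\hat u_t\rangle=\frac{p_t(\tau_t)}{\tilde p_t(\tau_t)}W_t\le\frac{W_t}{1-\mu},\qquad \mathbb E_t\langle q_t,\hat u_t^2\rangle\le D\sum_\tau\frac{p_t(\tau)}{\tilde p_t(\tau)}\le\frac{DN}{1-\mu}.$$

Let $\tau^\star$ be the covering template. Choose a distribution $q^\star$ on its experts whose mean vertex is $y^\star$. By (2), Lemma 6.1 and $g_0=0$,

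$$\begin{aligned}\mathbb E_t\langle q^\star,\hat u_t\rangle&=\mathbb E_t\big[W_t+\langle\hat g,y^\star-y_t(\tau^\star)\rangle\,\big|\,\tau_t=\tau^\star\big]\\&\ge f_t(G)+(1-\rho)\beta f_t(O\mid G).\end{aligned}$$

Take expectations in Lemma A.2 and multiply by $1-\mu$. The expected reward is at least

$$Q-\mu T'-\frac{\ln M}\eta-\eta DNT'=Q-2\sqrt{2DNT'\ln M}\ge Q-\mathrm R_1(T).\qquad∎$$

### B.3 Existence of a template: proof of Lemma 6.3

If $|S\setminus G|\le h/2$, take $O=\emptyset$ and the constant template with seed $G$. From now on, assume that $|S\setminus G|>h/2$.

**Case 1: $m=1$.** Obtain $O$ from $S\setminus G$ by deleting its two most expensive items under $\bar c$. Let $\theta=\max_{i\in O}\bar c(i)$. Since $S$ is certified,

$$B\ge\bar c(O)+2\theta\ge3\theta.$$

So the construction considers this $\theta$, and its pool $V$ contains $O$. If $n\theta\le B$, the constant template with seed $G\cup V$ suffices.

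Otherwise,

$$\sum_{i\in O}a_i\le\frac{\bar c(O)+\theta/2}{B'}\le1.$$

Assigning the remaining weight to the dummy item gives $y^\star\in\mathcal Y$.

Now fix any $y\in\mathcal Y$ and suppose that $\phi_s<e$. Then $\sum_{k\le s}\ln(1+a_{i_k})<1$. Every weight is at most $\theta/B'$, so (1) gives $\sum_{k\le s}a_{i_k}<1+\theta/(2B')$. Hence

$$\bar c(R_s\setminus G)\le B'\sum_{k\le s}a_{i_k}<B'+\theta/2=B-\theta.$$

Every pool item still fits, so the stream continues. Thus $\phi_\sigma=e$ always, and the template covers $O$.

**Case 2: $m\ge2$.** Let $O=S\cap V$. Since $\bar c_j(S\setminus G)\le B_j$, fewer than $b$ items of $S\setminus G$ cost more than $B_j/b$ in resource $j$. So at most $mb=h/2$ items are discarded. The vector $\mathbf 1_O$, with dummy coordinate $n-|O|$, lies in $\mathcal Y$.

Fix $y\in\mathcal Y$, and extend the draws to an infinite i.i.d. sequence. We have $n>h/2\ge1/\epsilon$. If $\phi_s<\Lambda$, then (1) gives

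$$s<(1-\epsilon)(n+\tfrac12)\le(1-\epsilon/2)n.$$

Let $L_j$ be the total $\bar c_j$-cost of the first $\lfloor(1-\epsilon/2)n\rfloor$ draws, counted with repetition. If the stream stops with $\phi_\sigma<\Lambda$, some pool item does not fit. For some $j$ we then have

$$L_j>(1-1/b)B_j\ge(1-\epsilon/4)B_j.$$

This is impossible when $B_j=0$, since then $L_j=0$. When $B_j>0$, the summands of $L_j$ lie in $[0,B_j/b]$. Its mean is at most $(1-\epsilon/2)B_j$, and its variance is at most $B_j^2/b$. Bernstein's inequality bounds the probability of the displayed event by

$$\exp\Big(-\frac{b\epsilon^2}{32(1+\epsilon/12)}\Big)\le\frac\epsilon{2m}.$$

A union bound gives $\mathbb P[\phi_\sigma=\Lambda]\ge1-\epsilon/2$. Finally, $1/\Lambda=e^{\epsilon-1}\le1/e+\epsilon/2$, so the template covers $O$. ∎

### B.4 Proof of Theorem 4.1

If $|S\setminus I|\le h$, then $S$ is the seed of a constant template, and Lemma 6.2 gives $\Phi\ge F(S)$.

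Otherwise, start from $I$ and add the items of $S\setminus I$ one at a time, always taking one with the largest marginal value under $F$. These marginals are nonincreasing. Let $G$ consist of $I$ and the first $h$ added items. Put $x=F(G\mid I)$ and $z=F(S\mid I)$. Then

$$x\ge\frac{hz}n\ge\frac{4z}n,\qquad F(i\mid G)\le\frac xh\quad\text{for }i\in S\setminus G.$$

Take $O$ from Lemma 6.3. At most $h/2$ items are discarded, so submodularity gives

$$F(O\mid G)\ge F(S\mid G)-\frac x2=z-\frac{3x}2.$$

Let $\beta'=(1-\rho)\beta$. In both alternatives of Lemma 6.3, Lemma 6.2 gives $\Phi\ge F(G)+\beta'F(O\mid G)$. In the first alternative this uses monotonicity. Since $1-\frac32\beta'\ge1-\frac32(1-1/e)>\frac1{20}$,

$$\Phi\ge F(I)+\beta'z+\frac x{20}\ge F(I)+\Big(\beta'+\frac1{5n}\Big)z\ge F(I)+\beta z.$$

The last expression equals $(1-\beta)F(I)+\beta F(S)$. ∎

### B.5 The split: proofs of Lemmas 6.4 and 6.5

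*Proof of Lemma 6.4.* Let $\lambda$ be the $r$-th largest cost in $S$. The $r-1$ most expensive items cost at most $1-\gamma_0$ in total, and each other item costs at most $\lambda$. The set $P$ omits an item of cost at least $\lambda$. Therefore

$$c_j(P)\le\min\{1-\lambda,\ 1-\gamma_0+(n-1)\lambda\}.$$

Use the first term if $\lambda\ge\gamma_0/n$, and the second otherwise. ∎

*Proof of Lemma 6.5.* Let $U$ be the union of the edges, let $C=S\setminus U$, and write $\kappa=\kappa(k,r)$. Choose a random independent set $I\subseteq U$ that contains each element of $U$ with probability at least $\kappa$.

Every realization has $|I|\le\ell$. Moreover, $I\cup C$ is independent and hence certified. Apply Theorem 4.1 to each pair $I\subseteq I\cup C$ and average. Lemma A.1, applied to $F$ and to $F(\cdot\cup C)$, gives

$$\begin{aligned}\Phi&\ge(1-\beta)\,\mathbb EF(I)+\beta\,\mathbb EF(I\cup C)\\&\ge\beta\kappa F(S)+(1-\beta)\kappa F(U)+\beta(1-\kappa)F(C).\end{aligned}$$

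Since $F(U)+F(C)\ge F(S)$, this is at least

$$\big(\beta\kappa+\min\{\kappa-\beta\kappa,\ \beta-\beta\kappa\}\big)F(S)=\min\{\kappa,\beta\}F(S).\qquad∎$$

### B.6 Proof of Theorem 5.1

The initialization plays only singletons, which are feasible. If $nn_0\ge T$, the theorem is immediate, so assume that $nn_0<T$.

Let $\mathcal E$ be the event that all $mn$ empirical mean costs are within $w$ of the truth. The sub-Gaussian tail bound gives

$$\mathbb P[\mathcal E^c]\le2mn\,e^{-n_0w^2/2}\le\delta/T.$$

On $\mathcal E$,

$$c_j(i)\le\bar c_j(i)\le c_j(i)+\gamma_0/n^2.\tag{3}$$

By the left inequality, certified sets are feasible, so the policy is $\delta$-safe. By the right inequality, every set of cost at most $1-\gamma_0/n$ in each resource is certified.

Condition on an initialization in $\mathcal E$, and fix a feasible set $S$. We show that $\Phi\ge\alpha F(S)$.

**Case 1: $\gamma>0$.** The costs also lie in $\mathcal C(r',\gamma)$. If $|S|<r'$, then $S$ is certified and Theorem 4.1 gives $\Phi\ge\beta F(S)$.

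Otherwise, apply Lemma 6.4 with $r'$ to each resource. Every independent set of the hypergraph $\{K_1,\dots,K_m\}$ is certified. Lemma 6.5 gives $\Phi\ge\min\{\beta,\kappa(m,r')\}F(S)$. This factor is at least $\alpha$, because either $r'=r$ or, by Proposition 5.5(4), $\kappa(m,r')>\beta$.

**Case 2: $\gamma=0$.** Here $\gamma_0=1/(2n)$. Call $i\in S$ *heavy in resource $j$* if $c_j(i)>1-\gamma_0$. Each resource has at most one heavy item. Let $k$ be the number of resources that have one, and let $S'$ be $S$ without its heavy items. In each of these $k$ resources, $c_j(S')<\gamma_0$.

We claim that $F(S')\le(m-k+1)\Phi$.

- If $k=m$, then (3) gives $S'\subseteq Z$. Lemma 6.2 gives $\Phi\ge F(Z)\ge F(S')$.
- If $k<m$ and $|S'|\le1$, then $S'$ is the seed of a constant template, so again $\Phi\ge F(S')$.
- If $k<m$ and $|S'|\ge2$, apply Lemma 6.4 to $S'$ with $r=2$ in each of the other $m-k$ resources. The independent sets of the resulting graph are certified. Lemma 6.5, Proposition 5.5(2) and $\beta>1/2$ give $\Phi\ge F(S')/(m-k+1)$.

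Every singleton is the seed of a constant template, since $\bar c_j(i)\le1$. So each of the at most $k$ heavy items has value at most $\Phi$. By subadditivity,

$$F(S)\le k\Phi+(m-k+1)\Phi=(m+1)\Phi.$$

**Conclusion.** On $\mathcal E$, the learning stage has $\alpha$-regret at most $\mathrm R_1(T)$ against every feasible set. The initialization contributes at most $nn_0$. The event $\mathcal E^c$ contributes at most $T\cdot\delta/T\le1$. ∎

## C Proofs of the Lower Bounds

### C.1 Preliminaries

In this appendix, rewards are observed exactly and the cost noise is independent standard Gaussian.

**Lemma C.1.** Let $c^\zeta\in\mathcal C(r,\gamma)$ for all small $\zeta\ge0$, with $\|c^\zeta-c^0\|_\infty\le\zeta$. Suppose that every set in a family $\mathcal U$ is infeasible under $c^\zeta$ whenever $\zeta>0$. Then, for any reward sequence, the expected number of plays from $\mathcal U$ under $c^0$ is at most $\mathrm{Vio}$.

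*Proof.* By the chain rule, the Kullback–Leibler divergence between the laws of the interaction under $c^0$ and $c^\zeta$ is at most $Tmn^2\zeta^2/2$. By Pinsker's inequality, their total variation distance tends to zero with $\zeta$. The number of plays from $\mathcal U$ is at most $T$, so its mean under $c^\zeta$ converges to its mean under $c^0$. For $\zeta>0$, that mean is at most $\mathrm{Vio}$. ∎

### C.2 Proof of Theorem 5.2

Items and resources that a construction does not use have zero cost, and unused items have zero reward.

**Part (a), $\gamma>0$.** Take a hypergraph that attains $\kappa=\kappa(m,r)$, with at most $mr$ vertices and with edges $K_j$. By the minimax theorem, there is a probability vector $\omega$ on its vertices such that $\omega(I)\le\kappa$ for every independent $I$. Set

$$f_t(S)=\omega(S),\qquad c_j^\zeta(i)=(1/r+\zeta)\,\mathbb 1\{i\in K_j\}.$$

Since $\gamma<1/r$, these costs lie in $\mathcal C(r,\gamma)$ for small $\zeta$. Under $c^0$, the whole ground set is feasible and earns $1$ per round.

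Let $\mathcal U$ be the family of sets that contain an edge. These sets are infeasible for $\zeta>0$, and every other set earns at most $\kappa$. By Lemma C.1, the agent's expected reward under $c^0$ is at most $\kappa T+\mathrm{Vio}$.

**Part (a), $\gamma=0$.** Use items $1,\dots,m+1$, each with reward $1/(m+1)$. For $j\in[m]$, set $c_j^\zeta(j)=1$, and set $c_j^\zeta(i)=\zeta$ for the other used items.

Under $c^0$, the whole ground set is feasible. For $\zeta>0$, any set with two used items is infeasible. By Lemma C.1, the agent's expected reward is at most $T/(m+1)+\mathrm{Vio}$.

**Part (b).** If $\gamma>0$, use the first construction with the complete graph on $\chi=\chi_m$ vertices. If $\gamma=0$, use the second construction, which has $\chi=m+1$ items. Add an item $1'$ with the same costs as item $1$.

For $\zeta>0$, any two of the $\chi+1$ used items are jointly infeasible. Under $c^0$, both $\{1,2,\dots,\chi\}$ and $\{1',2,\dots,\chi\}$ are feasible.

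Draw independent fair signs $\xi_1,\dots,\xi_T$ before play. In round $t$, give items $1$ and $1'$ the rewards $(1+\xi_t)/(\chi+1)$ and $(1-\xi_t)/(\chi+1)$. Give each other used item the reward $1/(\chi+1)$. The rewards in each round sum to $1$, and the best feasible set earns at least

$$\frac{\chi T+|\sum_t\xi_t|}{\chi+1}.$$

The play $S_t$ is independent of $\xi_t$. Lemma C.1 therefore bounds the agent's expected reward, averaged over the signs, by $T/(\chi+1)+\mathrm{Vio}$. The average $(1/\chi)$-regret is thus at least

$$\frac{\mathbb E|\sum_t\xi_t|}{\chi(\chi+1)}-\mathrm{Vio}.$$

Khintchine's inequality gives $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$. Some fixed sign sequence has regret at least this average. ∎

### C.3 Proof of Theorem 5.3

Suppose that some $\alpha>1-1/e$ is attainable. Take an instance $(f,k)$ of the problem in Lemma A.3, with $f$ not identically zero. If $k<r$, solve it by enumeration.

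Otherwise, query the singletons and rescale so that $\max_if(\{i\})=1/n$. Then $f\le1$, and the optimum satisfies $\mathrm{OPT}\ge1/n$. Give every item cost $1/k$ in each resource. These costs lie in $\mathcal C(r,\gamma)$.

Simulate the policy with $f_t=f$, using one value query per round. Return the best feasible set played, or $\emptyset$ if there is none. Its expected value is at least

$$\alpha\,\mathrm{OPT}-Cn^CT^{-a}-1/T.$$

For a suitable $T=\mathrm{poly}(n)$, this is at least $\frac12(\alpha+1-1/e)\mathrm{OPT}$, which contradicts Lemma A.3. ∎

## D Tightness of the Upper Bound

*Proof of Proposition 5.5.*

(1) Omit a uniformly random vertex of the edge. Conversely, the inclusion probabilities of its $r$ vertices sum to at most $r-1$.

(2) The number $\chi_m$ is the largest $k$ with $\binom k2\le m$. In a graph coloring with the fewest colors, every two color classes are joined by an edge. So $\chi_m$ colors suffice, and a uniformly random class contains each vertex with probability at least $1/\chi_m$. The complete graph on $\chi_m$ vertices shows that this is tight. Also, $\chi_m-1\le\binom{\chi_m}2\le m$.

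(3) For the lower bound, color the vertices at random with $k=\lceil m^{1/r}\rceil$ colors. Some coloring has at most $mk^{1-r}\le k$ monochromatic edges. Choose one vertex from each such edge and give it a new color of its own. This yields at most $2k\le4m^{1/r}$ independent classes, and we pick one uniformly.

For the upper bound, let $x=m^{1/r}/e$. The claim is trivial unless $x\ge1$. In that case $v=\lfloor rx\rfloor\ge\max\{r,(r-1)x\}$. The complete $r$-uniform hypergraph on $v$ vertices has at most $(ev/r)^r\le m$ edges. Its independent sets have at most $r-1$ vertices, so $\kappa(m,r)\le(r-1)/v\le1/x$.

(4) Keep each vertex independently with probability $0.8$. For each edge whose vertices were all kept, mark one of them uniformly at random. Delete the marked vertices. The result is independent, and each vertex remains with probability at least

$$0.8-\frac{m\,0.8^r}r\ge0.8-\frac{0.8^4}4>0.69.\qquad∎$$

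*Proof of Corollary 5.4.* A $(1/T)$-safe policy has $\mathrm{Vio}\le1$. Theorems 5.2(a) and 5.3 therefore exclude all factors above $\min\{1-1/e,\alpha_{\rm safe}\}$.

Theorem 5.1 with $\delta=1/T$ attains $\min\{\beta,\alpha_{\rm safe}\}$, which tends to this value as $\epsilon\to0$. The two are equal if $m=1$ or $\epsilon\le1-1/e-\alpha_{\rm safe}$. Theorem 5.2(b) gives the claim about the horizon. ∎

## E Additional Discussions and Future Research

### E.1 Discussions on the Tightness Results

The factors are optimal, but we make no such claim for the powers of $n$. They are large, especially for $m\ge2$. For a cardinality constraint, the bound of Nikolaou and Terzi (2026) has a much better dependence on $n$.

Three further questions remain open:

- Is $1-1/e$ itself attainable when $m\ge2$ and $\alpha_{\rm safe}>1-1/e$?
- Is the rate $\sqrt T$ necessary when $r\ge3$, or when the costs are known?
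- What is the optimal factor when $r\ge3$ and $\gamma=0$?

### E.2 Discussions on the Problem Formulation

The loss from safety arises only near the boundary of the budgets. By (3) and Theorem 4.1, the same run of SplitExp achieves the factor $\beta$ against every set that leaves $\gamma_0/n$ of each budget unused.

Richer noisy feedback does not remove the loss. The proof of Lemma C.1 is essentially unchanged if the agent receives a Gaussian measurement of every item's cost in every round.

### E.3 Comparisons

**Comparison with Hou et al. (2023).** We take from their work the idea of replacing an uncertified set by certified subsets, and the rule of filling a piece item by item. They play all pieces of a partition and charge the extra rounds to the regret. Our pieces overlap and serve as comparators, and Theorem 5.2 shows that the resulting factor cannot be improved.

**Comparison with online submodular maximization.** Nikolaou and Terzi (2026) use independent draws with geometric weights under a cardinality constraint, in the tradition of non-oblivious potentials (Filmus and Ward, 2014). Lemma 6.1 allows random weights and a stopping time, which is what accommodates unequal costs and hard budgets. It is a feasible linearization in the sense of Quinn and Aggarwal (2026). Both 2026 papers exploit slack in an approximation factor to make exploration cheaper, as we do in App. B.4.

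**Comparison with offline methods.** Enumerating seeds follows Sviridenko (2004). Discarding a few expensive items of the optimum is also a known device (Kulik et al., 2013; Feldman et al., 2023). The coloring estimates in Proposition 5.5 are classical in nature; see Alon (1985). What is new is that this coloring parameter is exactly the price of safety, and that it combines with $1-1/e$ by a minimum.
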